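\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{braket}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Weak Ginibre Noise Destroys Biorthogonal Eigenstate Thermalization\\ in Few-Body Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eigenstate Thermalization Hypothesis (ETH) fails for Ginibre matrices, where expectation values between left and right eigenvectors fluctuate at order one. We ask how little of a Ginibre matrix is needed for this. We add Ginibre noise of strength $\sigma\ge 2^{-n/11}$ to a Hermitian Hamiltonian on $n$ qubits with energy variance $O(n)$ and local interactions of bounded strength, such as a finite-range spin model or the Sachdev-Ye-Kitaev model. For a local observable in a uniformly chosen eigenstate, we prove that the fluctuations obey the heavy-tailed Ginibre law, with a variance at least of order $\min(1,\sigma^8/n^2)$. Exponentially weak noise therefore violates the ETH, and the fluctuations reach order one at $\sigma\sim n^{1/4}$. The exponent $1/4$ is optimal: for finite-range models with extensive energy variance, and observables whose autocorrelation decays, the fluctuations vanish when $2^{-n/11}\le\sigma\ll n^{1/4}$.
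\end{abstract}

\maketitle

\textit{Introduction.}---An isolated chaotic quantum system is believed to look thermal in each of its energy eigenstates. The Eigenstate Thermalization Hypothesis (ETH) \cite{Deutsch,Srednicki} makes this quantitative. For a simple operator $A$, its diagonal part reads
\begin{equation}\label{eth}
A_{ii}=f(\lambda_i)+O(e^{-S/2}),
\end{equation}
where $\lambda_i$ is the energy, $f$ is smooth and $S$ is the entropy. For a typical eigenstate in a Hilbert space of dimension $D$, one has $e^S=D^{1-o(1)}$.

Dissipative systems are often described by non-Hermitian Hamiltonians \cite{Ashida}. These have left and right eigenvectors with $\braket{L_i|R_j}=\delta_{ij}$, and we write $A_{ii}=\braket{L_i|A|R_i}$. Cipolloni and Kudler-Flam \cite{CK} discovered that \eqref{eth} then breaks down. For a Ginibre matrix they showed that the variance of $A_{ii}$ is proportional to $O_{ii}/D$, where the overlap $O_{ii}=\braket{L_i|L_i}\braket{R_i|R_i}$ is of order $D$ \cite{BD,Fyodorov18}. They conjectured, with numerical support, that the centered and rescaled $A_{ii}$ is universally distributed as
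\begin{equation}\label{law}
\xi/\sqrt{\gamma_2}.
\end{equation}
Here $\xi$ is a standard complex Gaussian, and $\gamma_2$ is independent with density $xe^{-x}$. The squared modulus of \eqref{law} has density $2/(1+x)^3$ and mean one. Expectation values in right eigenvectors alone behave differently and appear to thermalize \cite{Roy}.

Much has since been proved about non-Hermitian eigenvectors. For i.i.d.\ matrices, the law of $O_{ii}$ is universal \cite{Osman} and finite-rank projections of eigenvectors are Gaussian \cite{DYYY}. For deformed ensembles with noise of fixed strength, there are lower bounds on $O_{ii}$ \cite{CEHS} and results on its mean \cite{Zhang}. These works do not treat local observables of a many-body Hamiltonian that is close to being Hermitian.

In this Letter, we determine how far toward the Hermitian limit the order-one fluctuations of \cite{CK} persist under Ginibre noise. We study
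\begin{equation}\label{model}
H=H_0+sG,\qquad s=\sigma/\sqrt D,
\end{equation}
where $H_0$ is Hermitian and $G$ has i.i.d.\ standard complex Gaussian entries. The noise has norm close to $2\sigma$. Adding a Hermitian random matrix to $H_0$ is known to produce eigenstate thermalization \cite{CEH}. We find that Ginibre noise does the opposite. For few-body Hamiltonians on $n$ qubits, in the sense of \eqref{few} below, we prove the law \eqref{law} for all $\sigma\ge D^{-1/11}$, with a variance at least of order $\min(1,\sigma^8/n^2)$ (Theorem~\ref{thm:lower}). No chaos assumption on $H_0$ is needed. For lattice Hamiltonians and relaxing observables, we show that the resulting threshold $\sigma\sim n^{1/4}$ is sharp (Theorem~\ref{thm:upper}).

The threshold cannot be read off from the overlaps. In a lattice model at $\sigma=n^{1/4}$, the ratio $O_{ii}/D$ is at most of order $n^{-1/2}$, so the formula of \cite{CK} would predict vanishing fluctuations. The mechanism is instead dynamical. The noise mixes the levels of $H_0$ within a window of width $\Gamma$, which the golden rule estimates as $\sigma^2/\sqrt n$. The part of $A$ that has not decayed by the time $1/\Gamma$ acts inside this window, and it fluctuates as it would for a Ginibre matrix. Theorem~\ref{thm:law} makes this precise for an arbitrary Hermitian $H_0$.

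Throughout, $\tau=D^{-1}\Tr$, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the unnormalized Schatten norm. Limits are taken along arbitrary sequences, so the estimates are uniform. We write $Y=O_P(a)$ if $Y/a$ is tight, and $Y\gtrsim_P a$ if $a/Y$ is tight.

\textit{Structure of the eigenvectors.}---We begin with an exact formula, in units where $s=1$. It is a two-sided version of the partial Schur decomposition used in \cite{Fyodorov18,MO,DYYY}. The analogous formula for the right eigenvector alone is in \cite{Fyodorov25}.

Let $z$ be an eigenvalue of $H$, with unit left and right eigenvectors $u$ and $v$. Then
\begin{equation}\label{ratio}
A_{ii}=\frac{\braket{u|A|v}}{\braket{u|v}},\qquad O_{ii}=\frac1{|\braket{u|v}|^{2}} .
\end{equation}
Put $X=H_0-z$, which is normal, and define for $t>0$
\begin{equation}
\rho(t)=(X^\dagger X+t)^{-1},\quad w(t)=e^{-t}\det(X^\dagger X+t),\quad
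b_t=t\braket{u|\rho(t)|u}\braket{v|\rho(t)|v}+|\braket{u|X\rho(t)|v}|^2 .
\end{equation}
Let $du$ and $dv$ denote the volume on $\mathbb{CP}^{D-1}$ of total mass $\pi^{D-1}/(D-1)!$.

\begin{lemma}\label{lem:exact}
The expected number of triples $(z,u,v)$ per unit $d^2z\,du\,dv$ is
\begin{equation}\label{exact}
\pi^{1-2D}\,|\braket{u|v}|^2\,e^{-|X^\dagger u|^2-|Xv|^2+|\braket{u|X|v}|^2}\,J,\qquad
J=\frac12\int_0^\infty\!\!\int_0^\infty(t_1-t_2)^2\prod_{a=1}^2w(t_a)\,b_{t_a}\,dt_a .
\end{equation}
Moreover, $b_t\le\braket{u|\rho(t)|u}$, and $e^tw(t)b_t$ is nondecreasing in $t$.
\end{lemma}

\begin{proof}
Almost surely all eigenvalues are simple. The matrix $H-z$ is then specified by $u$, $v$ and an invertible map $Y:v^\perp\to u^\perp$. In bases adapted to $u$ and $v$, the $(u,v)$ entry of $dH$ is $\braket{u|v}dz$. Up to multiples of $dz$, the other three blocks are $-Y\,dv$, $-du^\dagger\,Y$ and $dY$. The real Jacobian is therefore $|\braket{u|v}|^2|\det Y|^4$. If $X':v^\perp\to u^\perp$ is the compression of $X$, then
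\[
\|H-H_0\|_2^2=|X^\dagger u|^2+|Xv|^2-|\braket{u|X|v}|^2+\|Y-X'\|_2^2 .
\]
Integrating over $Y$ gives the first expression in \eqref{exact} with $J=\E|\det(X'+G')|^4$, where $G'$ is a standard Ginibre matrix of size $D-1$.

The duality formula of \cite{Grela}, also proved in \cite[Corollary 2.5]{LZ}, states that
\[
\E|\det(X'+G')|^4=\E\prod_{a=1}^2\det(X'^\dagger X'+t_a).
\]
Here $t_1,t_2$ are the squared singular values of a $2\times2$ standard Ginibre matrix, with density $\frac12(t_1-t_2)^2e^{-t_1-t_2}$. Now apply Jacobi's identity for complementary minors to
\[
\begin{pmatrix}\sqrt t&X\\-X^\dagger&\sqrt t\end{pmatrix}^{-1}
=\begin{pmatrix}\sqrt t\,\rho(t)&-X\rho(t)\\X^\dagger\rho(t)&\sqrt t\,\rho(t)\end{pmatrix}
\]
and the vectors $(u,0)$, $(0,v)$. It gives $\det(X'^\dagger X'+t)=e^tw(t)b_t$, which proves the formula for $J$ and the monotonicity. The bound on $b_t$ follows from $|\braket{u|X\rho(t)|v}|^2\le\braket{u|\rho(t)|u}\braket{v|X^\dagger X\rho(t)|v}$.
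\end{proof}

The integral of \eqref{exact} over $u$ and $v$ is the mean eigenvalue density $\varrho(z)$. Dividing by it defines the law conditioned on $\lambda_i=z$, with expectation $\E_z$.

\textit{Gaussian vectors on the sphere.}---Let $g$ be a centered circular complex Gaussian vector with covariance $\Sigma>0$. Denote by $q_\Sigma$ the density of $|g|^2$ at $1$, and by $\nu_\Sigma$ the law of $g$ conditioned on $|g|=1$. For phase-invariant $F$,
\begin{equation}\label{sphere}
\int F(v)\,e^{-\braket{v|\Sigma^{-1}|v}}\,dv=\pi^{D-1}q_\Sigma\det\Sigma\int F\,d\nu_\Sigma .
\end{equation}
We remove the conditioning by Fourier inversion, as in \cite{MO,DYYY}.

\begin{lemma}\label{lem:sphere}
Suppose that $\|\Sigma\|+|\Tr\Sigma-1|=o(\|\Sigma\|_2)$, and let $v\sim\nu_\Sigma$.

(a) $\sqrt{2\pi}\,\|\Sigma\|_2\,q_\Sigma\to1$.

(b) Take finitely many vectors $a_l$ with $\braket{a_l|\Sigma|a_l}=O(1)$. Every fixed joint moment of the $\braket{a_l|v}$ and their conjugates differs by $o(1)$ from that of the $\braket{a_l|g}$.

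(c) For all matrices $B$, $\;\E|\braket{v|B|v}-\Tr\Sigma B|^2\le C\|\Sigma^{1/2}B\Sigma^{1/2}\|_2^2$.
\end{lemma}

\begin{proof}
For a polynomial $F$,
\[
q_\Sigma\int F\,d\nu_\Sigma=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-ip}}{\det(1-ip\Sigma)}\,\langle F\rangle_p\,dp ,
\]
where $\langle F\rangle_p$ is computed by Wick's rule with covariance $\Sigma_p=\Sigma(1-ip\Sigma)^{-1}$. Set $p=\theta/\|\Sigma\|_2$. Expanding the logarithm shows that the fraction tends to $e^{-\theta^2/2}$. By concavity of the logarithm, its modulus is at most $(1+\theta^2/r)^{-r/2}$ for any $0<r\le\|\Sigma\|_2^2/\|\Sigma\|^2$. We may take $r=10$ eventually, so dominated convergence applies and gives (a). Part (b) follows in the same way, because $(1-ip\Sigma)^{-1}$ is a contraction that tends to $1$ in norm for fixed $\theta$. For the function $F$ in (c),
\[
\langle F\rangle_p=\Tr[(\Sigma_p-\Sigma)B]\,\Tr[(\Sigma_p-\Sigma)B^\dagger]+\Tr[\Sigma_pB\Sigma_pB^\dagger].
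\]
Since $\|(1-ip\Sigma)^{-1}-1\|_2\le|\theta|$, its modulus is at most $(1+\theta^2)\|\Sigma^{1/2}B\Sigma^{1/2}\|_2^2$.
\end{proof}

\textit{Diagonal ETH.}---We restore $s$ and introduce the window. For real $E$, define $\Gamma=\Gamma(E)>0$ and a Lorentzian microcanonical state by
\begin{equation}\label{rho}
\rho=\frac{s^2}{(H_0-E)^2+\Gamma^2},\qquad \Tr\rho=1 .
\end{equation}
Set $\Gamma(E)=0$ if there is no positive solution. For $z=E+iy$ with $|y|<\Gamma(E)$, let
\begin{equation}
\eta^2=\Gamma^2-y^2,\qquad \kappa=\frac{\eta^2}{s^2}\Tr\rho^2\in(0,1].
\end{equation}
With $X=H_0-z$ as before, define two inner products on operators,
\begin{equation}
(A,B)=\Tr(\rho A\rho B^\dagger),\qquad Q(A,B)=(A,B)+\frac{(A,X)(X,B)}{\eta^2\,(1,1)} .
\end{equation}
The center and the variance of the limit law will be
\begin{equation}\label{mV}
m=\frac{Q(A,1)}{Q(1,1)},\qquad V=\frac{Q(A-m,A-m)}{Q(1,1)} .
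\end{equation}
We have $(X,X)+\eta^2(1,1)=s^2$ and $(A,A)\le\|A\|^2(1,1)$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{compare}
(B,B)\le Q(B,B)\le\frac{(B,B)}{\kappa},\qquad |m|^2+V=\frac{Q(A,A)}{Q(1,1)}\le\frac{\|A\|^2}{\kappa}.
\end{equation}

\begin{theorem}\label{thm:law}
Let $H_0$ be Hermitian, and let $z$ satisfy $|y|<\Gamma(E)$, $\eta/s\to\infty$ and $\kappa\ge\kappa_0>0$.

(a) $\varrho(z)=(1+o(1))\,\varrho_0(z)$, where $\varrho_0=\eta^2Q(1,1)/(\pi s^4)$. Conditioned on $\lambda_i=z$, $Q(1,1)\,O_{ii}\to1/\gamma_2$ in distribution.

(b) For all deterministic $A$, $\;\E_z|A_{ii}|^2\le C(A,A)/(1,1)$ eventually, with $C$ depending only on $\kappa_0$.

(c) If $A\neq0$ and $\|A\|^2=o(V\eta^2/s^2)$, then conditioned on $\lambda_i=z$,
\begin{equation}\label{conv}
\frac{A_{ii}-m}{\sqrt V}\to\frac{\xi}{\sqrt{\gamma_2}}\quad\text{in distribution.}
\end{equation}
\end{theorem}

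For $H_0=0$, $\sigma=1$ and traceless $A$, we get $m=0$ and $V=(1-|z|^2)\,\tau(A^\dagger A)$, in agreement with \cite{CK}.

\begin{proof}
Set $s=1$, so that $\rho=\rho(\eta^2)$ and $\|\rho\|\le\eta^{-2}$. Write $\alpha=\Tr\rho^2=\kappa/\eta^2$ and $\kappa_u=\eta^2\braket{u|\rho|u}\in(0,1]$.

\emph{Step 1: the determinant.} We have $(\log w)'=\Tr\rho(t)-1$ and $(\log w)''=-\Tr\rho(t)^2$. Hence $w$ is log-concave with its maximum at $\eta^2$. Put $t=\eta^2+\theta/\sqrt\alpha$. The eigenvalues of $\rho(t)\rho^{-1}$ lie between $1$ and $\eta^2/t$, and $\eta^2/t\to1$ for bounded $\theta$. For such $\theta$ it follows that $w(t)/w(\eta^2)\to e^{-\theta^2/2}$, and that $\eta^2(b_t-b_{\eta^2})\to0$ uniformly in $u,v$. By log-concavity, $w(t)/w(\eta^2)\le Ce^{-|\theta|/4}$ for all $t>0$.

Lemma~\ref{lem:exact} gives $\eta^2b_t\le\max(1,\eta^2/t)\,\kappa_u$. If $1\le t\le\eta^2/2$, then $\eta^2/t\le\eta^2\le4\theta^2/\kappa$. Therefore
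\[
\frac{w(t)}{w(\eta^2)}\,\eta^2b_t\le C(1+\theta^2)\,e^{-|\theta|/4}\,\kappa_u
\]
for $t\ge1$, and the monotonicity in Lemma~\ref{lem:exact} extends this to $0<t<1$. Dominated convergence now yields, uniformly in $u$ and $v$,
\begin{equation}\label{theta}
J=\frac{2\pi\,w(\eta^2)^2}{\kappa^2}\,\Theta,\qquad \Theta=(\eta^2b_{\eta^2})^2+o(1),\qquad 0\le\Theta\le C\kappa_u^2 .
\end{equation}

\emph{Step 2: the exponential.} On unit vectors, the exponent in \eqref{exact} equals $2\eta^2-\braket{u|\rho^{-1}|u}-\braket{v|\rho_u^{-1}|v}$, where
\[
\rho_u^{-1}=\rho^{-1}-X^\dagger\ket u\bra uX\ \ge\ \eta^2 .
\]
Since $1-\braket{u|X\rho X^\dagger|u}=\kappa_u$, the rank-one formulas give
\begin{equation}\label{rhou}
\rho_u=\rho+\kappa_u^{-1}\rho X^\dagger\ket u\bra uX\rho,\qquad \det\rho_u=\kappa_u^{-1}\det\rho,\qquad \rho_u\le\kappa_u^{-1}\rho .
\end{equation}
The difference $\rho_u-\rho$ is positive semidefinite, has rank at most one, and has norm at most $\|\rho_u\|\le\eta^{-2}=o(\sqrt\alpha)$. So Lemma~\ref{lem:sphere} applies to $\rho$ and, uniformly in $u$, to $\rho_u$, with $\|\rho_u\|_2^2=(1+o(1))\alpha$.

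Draw $u\sim\nu_\rho$ and then $v\sim\nu_{\rho_u}$, and let $\mathbf E$ be the corresponding expectation. Combining \eqref{exact}, \eqref{sphere} and \eqref{theta} with $e^{\eta^2}\det\rho=1/w(\eta^2)$, we obtain
\begin{equation}\label{tilt}
\varrho(z)\,\E_zF=\frac{\eta^2}{\pi}\,\mathbf E\big[\,\Xi\,|\braket{u|v}|^2F\,\big],\qquad
\Xi=2\pi\alpha\,q_\rho\,q_{\rho_u}\,\frac{\Theta}{\kappa^3\kappa_u}\le C\kappa_u .
\end{equation}
By Lemma~\ref{lem:sphere}(c), both $\kappa_u$ and $\eta^2\braket{v|\rho|v}$ equal $\kappa$ up to an error $O(\sqrt\alpha)$ in $L^2$. By Lemma~\ref{lem:sphere}(b),
\[
\eta^2\,\mathbf E|\braket{u|X\rho|v}|^2\le C\eta^2\|X\rho\|^2\sup_u\|\rho_u\|\le C\eta^{-2}.
\]
Thus $\eta^2b_{\eta^2}-\kappa^2\to0$ in probability. With Lemma~\ref{lem:sphere}(a), this shows that $\Xi\to1$ in probability.

\emph{Step 3: the matrix elements.} For an operator $B$ let $\hat B=\rho^{1/2}B\rho^{1/2}$, so that $\|\hat B\|_2^2=(B,B)$. Lemma~\ref{lem:sphere}(c) gives
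\begin{equation}\label{lln}
\mathbf E\big|\braket{u|B\rho B'^\dagger|u}-(B,B')\big|^2\le C\|\hat B\|^2\,(B',B').
\end{equation}
Using Lemma~\ref{lem:sphere}(b), then $\Xi\le C\kappa_u$ and $\kappa_u\rho_u\le\rho$, and finally \eqref{lln}, we find for every $B$ that
\begin{equation}\label{ui}
\mathbf E\big[\Xi^2|\braket{u|B|v}|^4\big]\le C\,\mathbf E\braket{u|B\rho B^\dagger|u}^2\le C(B,B)^2 .
\end{equation}

Assume the hypothesis of (c). Take $B_1=Q(1,1)^{-1/2}$ and $B_2=B_1(A-m)/\sqrt V$, which are orthonormal for $Q$, and let $\zeta_l=\braket{u|B_l|v}$. By \eqref{compare},
\[
\|\hat B_1\|\le\frac{1}{\eta\sqrt\kappa}\to0,\qquad \|\hat B_2\|\le\frac{C\|A\|}{\eta\sqrt V}\to0,
\]
while $(B_l,B_l)\le1$ and $(X,X)\le1$. Given $u$, the Gaussian covariance of the $\zeta_l$ is
\[
\braket{u|B_l\rho_uB_{l'}^\dagger|u}=\braket{u|B_l\rho B_{l'}^\dagger|u}+\kappa_u^{-1}\braket{u|B_l\rho X^\dagger|u}\,\overline{\braket{u|B_{l'}\rho X^\dagger|u}} .
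\]
By \eqref{lln}, this tends in probability to $Q(B_l,B_{l'})=\delta_{ll'}$. Lemma~\ref{lem:sphere}(b) then shows that $\zeta_1$ and $\zeta_2$ converge under $\mathbf E$ to independent standard complex Gaussians. The convergence of $\zeta_1$ alone uses no hypothesis on $A$.

The weight $\Xi|\zeta_1|^2$ is uniformly integrable by \eqref{ui}. Taking $F=1$ in \eqref{tilt} gives the density in (a). For general $F$, the weight changes the limit law of $|\zeta_1|^2$ from exponential to $\gamma_2$ and leaves that of $\zeta_2$ unchanged. By \eqref{ratio}, $Q(1,1)O_{ii}=|\zeta_1|^{-2}$ and $(A_{ii}-m)/\sqrt V=\zeta_2/\zeta_1$. This proves (a) and (c). For (b), take $F=|A_{ii}|^2$ in \eqref{tilt} and use \eqref{ui} with $B=A$.
\end{proof}

\textit{Typical eigenvalues.}---The level density of a many-body Hamiltonian is not under rigorous control on exponentially small scales. Fortunately, the hypotheses of Theorem~\ref{thm:law} hold at most eigenvalues whatever the spectrum of $H_0$ is. Let
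\begin{equation}
W=\tau(H_0^2)^{1/2},\qquad \Gamma_0=\frac{\sigma^2}{\sigma+W},\qquad k=\frac{\Gamma^2}{s^2}\Tr\rho^2\ \ge\ \kappa .
\end{equation}
Let $P$ be the measure with density $\varrho_0/D$ on $\{|y|<\Gamma(E)\}$. This is the Brown measure computed in \cite{HZ}. From now on, $i$ is uniform in $\{1,\dots,D\}$, and $\rho,\Gamma,\eta,\kappa,k,m,V$ are evaluated at $z=\lambda_i$.

\begin{lemma}\label{lem:typical}
For every Hermitian $H_0$, $P$ is a probability measure and
\begin{equation}\label{resolution}
\int\rho\,dP=\frac1D\,\mathbf 1 .
\end{equation}
If $\Gamma_0/s\to\infty$, then the law of $\lambda_i$ is within $o(1)$ of $P$ in total variation, and
\begin{equation}\label{typical}
\kappa\gtrsim_P1,\qquad \eta\gtrsim_P\Gamma_0 .
\end{equation}
\end{lemma}

\begin{proof}
Set $s=1$, so that $\sigma^2=D$. Let $x=H_0-E$, with eigenvalues $x_j=E_j-E$. Differentiating $\Tr\rho=1$ gives $\Gamma\Gamma'=\Tr\rho^2x/\Tr\rho^2$, and the definition of $Q$ gives
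\begin{equation}\label{density}
\pi\varrho_0=\Gamma^2\Tr\rho^2+\frac{(\Tr\rho^2x)^2}{\Tr\rho^2}=k\,(1+\Gamma'^2).
\end{equation}
This does not depend on $y$. By Cauchy--Schwarz, it is at most $\Tr\rho^2(\Gamma^2+x^2)=1$.

Biane \cite{Biane} proved that $\Gamma$ is continuous, and that $\zeta\mapsto\zeta+\Tr(\zeta-H_0)^{-1}$ is a homeomorphism from $\{y\ge\Gamma(E)\}$ onto the closed upper half-plane, conformal in the interior. Call its inverse $\omega$. Where $\Gamma>0$, the point $E+i\Gamma$ is mapped to $\psi(E)=E-\Tr\rho x$, and differentiation gives $\psi'=2\pi\varrho_0$. Since $\Gamma(E_j)>0$, the Herglotz function $1/(E_j-\omega(\zeta))$ is bounded and continuous up to the real axis. It behaves as $-1/\zeta$ at infinity, so its imaginary part integrates to $\pi$ along that axis. That is,
\[
\int\frac{2\Gamma\varrho_0}{x_j^2+\Gamma^2}\,dE=1\qquad\text{for every }j.
\]
This is \eqref{resolution}, and its trace shows that $P$ has mass one.

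Next we bound $\Gamma$ from below. Since $\Tr\rho x^2\le\sigma^2$, we have $|E|\le\sigma+(\Tr\rho H_0^2)^{1/2}$. Hence $\int|E|\,dP\le\sigma+W$ by \eqref{resolution}. Split at $|E|=(\sigma+W)/\epsilon$ and use that $P$ has density at most $1/(\pi\sigma^2)$. This gives
\begin{equation}\label{gammatail}
P(\Gamma\le\epsilon^2\Gamma_0)\le\epsilon+4\epsilon/\pi .
\end{equation}

To bound $k$, we use a covering argument familiar from weak-type inequalities \cite{Sjogren,BVY}. Let $N(E,r)=\#\{j:|x_j|\le r\}$. We claim that for $a>0$,
\begin{equation}\label{vitali}
\mathrm{Area}\,\{(E,r):r>0,\ N(E,r)\ge ar^2\}\le12D/a .
\end{equation}
Indeed, Vitali's lemma selects disjoint intervals, with centers $c_l$ and radii $r_l$, among the intervals $[E-r,E+r]$ in question. Each of the latter meets a selected one with $r\le2r_l$. The set in \eqref{vitali} is therefore covered by the boxes $|E-c_l|\le3r_l$, $0<r\le2r_l$. Disjointness gives $a\sum_lr_l^2\le D$, which proves the claim.

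Let $M\ge1$ and suppose that $k(E)\le1/(4M^2)$. The levels with $|x_j|\le M\Gamma$ contribute at most $2M^2k\le1/2$ to $\Tr\rho$. So for every $0<y<\Gamma(E)$,
\[
\frac12\le\sum_{|x_j|>My}\frac1{x_j^2}\le\sum_{l\ge1}\frac{4N(E,2^lMy)}{(2^lMy)^2}.
\]
It follows that $(E,2^lMy)$ belongs to the set in \eqref{vitali} with $a=2^{-l/2}/20$, for some $l\ge1$. These points $(E,y)$ cover an area of at most $\sum_{l\ge1}240\,D\,2^{-l/2}/M$. Hence
\begin{equation}\label{ktail}
P\big(k\le1/(4M^2)\big)\le C/M .
\end{equation}

Under $P$, the ratio $y/\Gamma$ is uniform on $(-1,1)$, and $\kappa=k(1-y^2/\Gamma^2)$. So \eqref{gammatail} and \eqref{ktail} prove \eqref{typical} under $P$. Theorem~\ref{thm:law}(a) then holds uniformly on sets of $P$-measure arbitrarily close to one. As $\varrho/D$ and $\varrho_0/D$ are both probability densities, their $L^1$ distance tends to zero. This also transfers \eqref{typical} to $\lambda_i$.
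\end{proof}

\textit{Universality in few-body systems.}---Now let $D=2^n$. Single out a fixed number of the qubits, with total dimension $d$, and call an operator \emph{local} if it acts only on them. We assume that, for a constant $K$,
\begin{equation}\label{few}
\tau(H_0^2)\le Kn,\qquad \tau\big(|[H_0,B]|^4\big)\le K\|B\|^4\quad\text{for all local }B.
\end{equation}
This holds for every traceless lattice Hamiltonian with bounded finite-range interactions.

It also covers the Hermitian Sachdev-Ye-Kitaev (SYK) model with $N=2n$ Majorana fermions, fixed even order $q$, and couplings of variance $O(N^{1-q})$. Take the local operators to be those generated by $\psi_1$ and $\psi_2$. They include a single-site number operator, the observable studied in \cite{CK}. The terms of $H_0$ containing $\psi_1$ or $\psi_2$ have total variance $O(1)$, so Wick's rule bounds the expected fourth moment of their sum. All other terms commute with local operators. Thus \eqref{few} holds with probability $1-O(1/K)$ over the couplings.

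\begin{theorem}\label{thm:lower}
Let $H_0$ be Hermitian and satisfy \eqref{few}. Let $A\ne0$ be a fixed traceless local operator, and let $\sigma\ge D^{-1/11}$.

(a) The convergence \eqref{conv} holds for a uniformly chosen eigenstate, and $V\gtrsim_P\min(1,\sigma^8/n^2)$. Moreover, for any functions $f_n$ that do not depend on $G$,
\begin{equation}\label{violation}
|A_{ii}-f_n(\lambda_i)|^2\gtrsim_P\min\Big(1,\frac{\sigma^8}{n^2}\Big).
\end{equation}

(b) If $\sigma/n^{1/4}\to\infty$, then in probability
\begin{equation}\label{full}
m\to0,\qquad V-\tau(A^\dagger A)\,\frac{1-y^2/\Gamma(E)^2}{1+\Gamma'(E)^2}\to0,\qquad\text{where }\lambda_i=E+iy .
\end{equation}
\end{theorem}

The right side of \eqref{violation} is at least $D^{-8/11}n^{-2}$, exponentially larger than the value $D^{-1+o(1)}$ allowed by \eqref{eth}. It is of order one once $\sigma$ is of order $n^{1/4}$. Above that scale, \eqref{full} shows that the variance depends on $H_0$ only through the boundary curve $\Gamma(E)$. For the unit circle, the fraction in \eqref{full} reduces to $1-|z|^2$.

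\begin{proof}
We have $W\le\sqrt{Kn}$, so $\Gamma_0\ge c\min(\sigma,\sigma^2/\sqrt n)$ and Lemma~\ref{lem:typical} applies. Let $U,U'$ range over the $d^2$ local Pauli strings. Write $\dot U=[H_0,U]$ and $T=H_0-E-i\Gamma$, so that $\rho^{-1/2}=|T|/s$. By \eqref{resolution}, \eqref{typical} and \eqref{few},
\[
Z:=\max_U\big(k^{-1}\Tr\rho|\dot U|^4\big)^{1/4}=O_P(1).
\]

(a) We first show that a local unitary cannot move much weight far from the window. We have $TU\rho=UT\rho+\dot U\rho$ and $\|T\rho\|_4^4=s^4\Tr\rho^2$. The inequality $\Tr(FF')^2\le\Tr F^2F'^2$ for Hermitian $F,F'$, together with $\|\rho\|\le s^2/\Gamma^2$, gives
\[
\|\dot U\rho\|_4^4\le\Tr\rho^4|\dot U|^4\le\frac{s^6}{\Gamma^6}\,kZ^4=s^4\,\frac{Z^4}{\Gamma^4}\Tr\rho^2 .
\]
Therefore
\[
\|\rho^{-1/2}U\rho\|_4\le(1+Z/\Gamma)\,(\Tr\rho^2)^{1/4}.
\]
For any $B$, H\"older's inequality now yields
\begin{equation}\label{holder}
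|\Tr(\rho^2UBU')|=\big|\Tr\big(\hat B\cdot\rho^{-1/2}U'\rho\cdot\rho U\rho^{-1/2}\big)\big|
\le(B,B)^{1/2}\,(1,1)^{1/2}\,(1+Z/\Gamma)^2 .
\end{equation}

Take $B=A-m$, which is local. Averaging over Pauli strings gives $\tau(BB^\dagger)\mathbf 1=d^{-2}\sum_UUBB^\dagger U$. Expand $B^\dagger U$ in Pauli strings, whose coefficients have modulus at most $\tau(BB^\dagger)^{1/2}$, and take the trace against $\rho^2$. The result is
\[
\tau(BB^\dagger)^{1/2}\,(1,1)\le d^2\max_{U,U'}|\Tr(\rho^2UBU')| .
\]
Since $A$ is traceless, $\tau(BB^\dagger)\ge\tau(A^\dagger A)$. Combining these bounds with \eqref{holder} and \eqref{compare},
\begin{equation}
V\ge\kappa\,\frac{(B,B)}{(1,1)}\ge\frac{\kappa\,\tau(A^\dagger A)}{d^4\,(1+Z/\Gamma)^4}\gtrsim_P\min(1,\Gamma_0)^4\ge c\min\Big(1,\frac{\sigma^8}{n^2}\Big).
\end{equation}
It follows that
\[
\frac{V\eta^2}{s^2}\gtrsim_P D\min\Big(1,\frac{\sigma^8}{n^2}\Big)\min\Big(1,\frac{\sigma^2}{n}\Big)\ge\frac{D^{1/11}}{n^3}\to\infty .
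\]
So Theorem~\ref{thm:law}(c) holds uniformly on sets of $z$ of probability arbitrarily close to one. The limit law has density at most $2/\pi$ on $\mathbb C$. On those sets, the conditional probability that $|A_{ii}-f_n(z)|\le\epsilon\sqrt V$ is therefore at most $2\epsilon^2+o(1)$. This proves \eqref{violation}.

(b) Now $\Gamma\to\infty$ in probability. The matrix $\mathcal R=sT^{-1}$ satisfies $\|\mathcal R\|_2=1$ and
\[
\|[\mathcal R,U]\|_2=\|T^{-1}\dot U\mathcal R\|_2\le\Gamma^{-1}(\Tr\rho|\dot U|^2)^{1/2}\le Z/\Gamma .
\]
Hence the $\|\cdot\|_2$ distance between $\mathcal R$ and $d^{-2}\sum_UU\mathcal RU$ tends to zero in probability. The latter matrix acts only on the remaining qubits. The same approximation then holds for
\[
\frac{\rho}{(1,1)^{1/2}}=\frac{\operatorname{Im}\mathcal R}{\sqrt k}
\qquad\text{and}\qquad
\frac{\rho X^\dagger}{s}=\operatorname{Re}\mathcal R+\frac{iy}{\Gamma}\operatorname{Im}\mathcal R .
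\]
If $F,F'$ act on the remaining qubits and $B,B'$ are local, then $\Tr(FBF'B'^\dagger)=\tau(BB'^\dagger)\Tr FF'$. Consequently, in probability,
\[
\frac{(A,A)}{(1,1)}\to\tau(A^\dagger A),\qquad \frac{(A,1)}{(1,1)}\to0,\qquad \frac{(A,X)}{s\,(1,1)^{1/2}}\to0 .
\]
Insert these limits in \eqref{mV}, using $\eta^2(1,1)=\kappa s^2$ and $|(X,1)|\le s\,(1,1)^{1/2}$. We obtain $m\to0$ and $V-\tau(A^\dagger A)\,(1,1)/Q(1,1)\to0$. By \eqref{density}, $(1,1)/Q(1,1)=\kappa/[k(1+\Gamma'^2)]$, which is the fraction in \eqref{full}.
\end{proof}

\textit{Optimality of the threshold.}---The upper bound is set by the Hermitian dynamics. Let $a_{jl}$ be the matrix elements of $A$ in an eigenbasis of $H_0$. The autocorrelation function, averaged over times of order $1/g$, is
\begin{equation}
\mathcal C_A(g)=g\int_{\mathbb R}e^{-2g|t|}\,\tau\big(e^{iH_0t}Ae^{-iH_0t}A^\dagger\big)\,dt
=\frac1D\sum_{j,l}\frac{4g^2\,|a_{jl}|^2}{4g^2+(E_j-E_l)^2}.
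\end{equation}
It is nondecreasing in $g$. We say that $A$ \emph{relaxes} if $\lim_{g\to0}\limsup_{n\to\infty}\mathcal C_A(g)=0$.

\begin{theorem}\label{thm:upper}
(a) For any Hermitian $H_0$ with $\Gamma_0/s\to\infty$ and any deterministic $A\neq0$,
\begin{equation}\label{upper}
|A_{ii}|^2=O_P\big(\mathcal C_A(\Gamma_*)\big),\qquad \Gamma_*=\max_E\Gamma(E).
\end{equation}

(b) Let $H_0$ be a traceless Hermitian lattice Hamiltonian on $n$ qubits, with bounded finite-range interactions and $\tau(H_0^2)\ge cn$. Let $A\neq0$ be a fixed traceless local operator that relaxes, and let $\sigma\ge D^{-1/11}$. Then
\begin{equation}\label{iff}
A_{ii}\to0\ \text{in probability}\qquad\Longleftrightarrow\qquad\sigma=o(n^{1/4}).
\end{equation}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:law}(b) and Lemma~\ref{lem:typical}, $|A_{ii}|^2=O_P\big(k\,(A,A)/(1,1)\big)$. Let $\rho_j$ be the eigenvalues of $\rho$. We have $\rho_j\rho_l=(\rho_j+\rho_l)/(\rho_j^{-1}+\rho_l^{-1})$ and $x_j^2+x_l^2\ge(E_j-E_l)^2/2$. Hence
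\[
k\,\frac{(A,A)}{(1,1)}=\sum_{j,l}|a_{jl}|^2\,\frac{(\rho_j+\rho_l)\,\Gamma^2}{x_j^2+x_l^2+2\Gamma^2}
\le\sum_{j,l}\frac{\rho_j+\rho_l}{2}\,\frac{4\Gamma_*^2\,|a_{jl}|^2}{4\Gamma_*^2+(E_j-E_l)^2}.
\]
By \eqref{resolution}, the right side has mean $\mathcal C_A(\Gamma_*)$ under $P$. Markov's inequality gives \eqref{upper}.

(b) If $\sigma/n^{1/4}$ is bounded below along a subsequence, then \eqref{violation} with $f_n=0$ rules out $A_{ii}\to0$. For the converse, it suffices by (a) to show that $\Gamma_*\to0$ when $\sigma=o(n^{1/4})$.

We use the absence of partition function zeros at high temperature \cite{KP,HMS}: there is $t_0>0$, independent of $n$, such that $\tau(e^{tH_0})\neq0$ for complex $|t|\le t_0$. On this disk $\operatorname{Re}\log\tau(e^{tH_0})\le Cn$. The Borel--Carath\'eodory and Cauchy inequalities then give
\[
\log\tau(e^{itH_0})=-\tfrac12t^2\,\tau(H_0^2)+O(n|t|^3),\qquad |t|\le t_0/4 .
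\]
Thus $|\tau(e^{itH_0})|\le e^{-cnt^2/4}$ on a fixed real interval $|t|\le t_1$. By Esseen's concentration inequality \cite{Esseen}, the fraction of levels of $H_0$ in any unit interval is at most $C\int_{-t_1}^{t_1}|\tau(e^{itH_0})|\,dt\le C/\sqrt n$. Summing over unit intervals in \eqref{rho} gives $1\le C\sigma^2n^{-1/2}(\Gamma^{-2}+\Gamma^{-1})$, and so
\begin{equation}\label{gammamax}
\Gamma_*\le C\big(\sigma n^{-1/4}+\sigma^2n^{-1/2}\big).
\end{equation}
This tends to zero when $\sigma=o(n^{1/4})$.
\end{proof}

An explicit example is the XX chain $H_0=\frac14\sum_r(X_rX_{r+1}+Y_rY_{r+1})$, with $A$ the Pauli matrix $Z$ on the central site. Its autocorrelation function converges to $J_0(t)^2$ as $n\to\infty$ \cite{Niemeijer}, where $J_0$ is the Bessel function. So $A$ relaxes, and \eqref{iff} holds with no further assumption. The exponent $1/4$ in Theorem~\ref{thm:lower} therefore cannot be lowered.

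We can also justify the remark on overlaps made in the Introduction. Theorem~\ref{thm:law}(a) and Lemma~\ref{lem:typical} give $O_{ii}=O_P(\Gamma_*^2/s^2)$. For the lattice Hamiltonians of Theorem~\ref{thm:upper}(b) at $\sigma=n^{1/4}$, \eqref{gammamax} then implies $O_{ii}/D=O_P(n^{-1/2})$, although $V\gtrsim_P1$.

\textit{Discussion.}---We have shown that the violation of the ETH found in \cite{CK} survives deep into the nearly Hermitian regime. For few-body Hamiltonians satisfying \eqref{few}, with Ginibre noise of strength $\sigma\ge D^{-1/11}$, we proved that (1) local observables follow the law \eqref{law}, (2) their fluctuations are exponentially larger than the ETH allows, and (3) the fluctuations are of order one from $\sigma\sim n^{1/4}$ onward. For relaxing observables in lattice models with extensive energy variance, they vanish below this scale.

These statements concern one uniformly chosen eigenstate, with the noise treated as random. We have not studied the joint law of several eigenstates or the off-diagonal matrix elements. We also do not claim that the exponents $8$ and $1/11$ are optimal. Finally, the proof relies on dense Gaussian noise, so it does not establish \eqref{law} for the non-Hermitian SYK model itself. It would be interesting to know whether relaxation times control biorthogonal fluctuations in the same way when the dissipation is local.

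\end{document}
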